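\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HT}{\mathcal{P}_{\mathrm{HT}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{Audit-PM}}

\title{$(\epsilon,u)$-Adaptive Regret Minimization in Heavy-Tailed\\ Partial Monitoring: A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

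\begin{abstract}
Heavy-tailed rewards are commonly modeled by a bound $u$ on a moment of order $1+\epsilon$. A learner with full information can do without knowing $\epsilon$ and $u$. A bandit learner cannot, unless it has side knowledge such as the sign of the rewards. We find the rule behind these facts for every finite partial monitoring game with linear feedback and outcomes in a known polyhedral cone, a model that includes feedback graphs and combinatorial bandits. For each game, we determine exactly which regret exponents can be attained simultaneously over $\epsilon$ when neither parameter is known. The answer depends only on the classical observability class and on a new integer invariant, the \emph{depth} of the game. In a non-trivial learnable game, adaptation is free if and only if the depth is infinite. Otherwise it costs a factor $T^{\kappa}$, where $\kappa$ belongs to an explicit infinite sequence $1/6,\ 1/36,\ {\approx}\,2.8\cdot10^{-4},\dots$, and every term occurs. We also characterize the games that admit logarithmic regret. The upper bounds come from a single algorithm, whose confidence sets need not contain the true mean.
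\end{abstract}

\section{Introduction}

We study stochastic \emph{partial monitoring with linear feedback} \citep{lin2014} under \emph{heavy-tailed} outcomes. A \emph{game} consists of a polyhedral convex cone $\C\subseteq\R^d$ and of $K$ actions, each with a reward vector $r_a\in\R^d$ and a feedback matrix $M_a$. The learner knows the game and the horizon $T\ge2$. An \emph{instance} is an unknown distribution $\nu$ on $\C$, with mean $\mu$. In round $t$, the learner chooses $I_t\in[K]$ and an independent outcome $X_t\sim\nu$ is drawn. The learner earns $\ip{r_{I_t}}{X_t}$ and observes only $M_{I_t}X_t$. The regret is
\[
R_T(\nu):=\E\sum_{t=1}^T\Delta_{I_t}(\mu),\qquad \Delta_a(x):=\max_{b\in[K]}\ip{r_b-r_a}{x}.
\]
We abbreviate $\Delta_a(\mu)$ to $\Delta_a$. Multi-armed bandits have $r_a=e_a$ and $M_a=e_a^\top$. In a feedback graph, $M_a$ selects the coordinates that action $a$ observes. The cone expresses side knowledge that says nothing about scale, such as ``delays are non-negative''. The choice $\C=\R^d$ imposes no assumption.

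All norms are sup norms. Without loss of generality, $\C$ has non-empty interior, each $M_a$ has at most $d$ rows, and $\|M_ax\|\le\|x\|$. The symbol $\lesssim$ and the letters $c_0,C$ involve positive constants that depend on the game alone. Following \citet{bubeck2013}, for $\epsilon\in(0,1]$ and $u>0$ let
\[
\HT(\epsilon,u):=\big\{\nu\text{ on }\C:\ \E_{X\sim\nu}\|X\|^{1+\epsilon}\le u\big\},\qquad \gamma=\gamma(\epsilon):=\frac{\epsilon}{1+\epsilon}.
\]

For bandits, the minimax regret over this class is of order $(uT)^{1/(1+\epsilon)}$. \citet{genalti2024} proved that this rate is out of reach when $\epsilon$ or $u$ is unknown. They also showed that, if the optimal arm is \emph{truncated non-positive}, i.e., $\E[X\one\{|X|>z\}]\le0$ for all $z\ge0$, then one algorithm recovers both this rate and logarithmic instance-dependent regret. Under full information, adaptation needs no such assumption \citep{shibukawa2026,zhao2026}. Its cost therefore depends jointly on what the learner sees and on what it knows about signs.

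To measure this cost, define for a given algorithm
\[
\rho_T(\epsilon):=\sup_{u>0}\ \sup_{\nu\in\HT(\epsilon,u)}\frac{R_T(\nu)}{u^{1/(1+\epsilon)}}.
\]
A \emph{profile} $\phi:(0,1]\to[0,1]$ is \emph{attainable} if a single algorithm has $\rho_T(\epsilon)\le T^{\phi(\epsilon)+o(1)}$ for each fixed $\epsilon$. The value $\phi(\epsilon)=1$ imposes no requirement, so known $\epsilon$ with unknown $u$ is a special case. Adaptation is \emph{free} if the profile of known-parameter minimax exponents is attainable.

\begin{enumerate}[label=\textbf{Research Question \arabic*},leftmargin=4.3cm,noitemsep]
\item \emph{In which games is adaptation free, and which profiles are attainable in the others?}
\item \emph{In which games is logarithmic instance-dependent regret possible without knowing $\epsilon$ and $u$?}
\end{enumerate}

Both answers involve the following notion. The \emph{cell} of action $a$ is $\C_a:=\{x\in\C:\Delta_a(x)=0\}$, and $a$ is \emph{Pareto} if its cell has non-empty interior. Its \emph{duplicates} are $[a]:=\{b:r_b=r_a\}$. For $S\subseteq[K]$, let $M_S$ stack the matrices $(M_a)_{a\in S}$, and let
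\[
\V(S):=\C\cap\ker M_S
\]
be the cone of outcomes that are invisible to $S$.

\begin{definition}[Blind spot]
A game has a \emph{blind spot} if $\Delta_a(v)>0$ for some Pareto action $a$ and some $v\in\V([a])$.
\end{definition}

\noindent\textbf{Original Contributions.} We answer both questions for every game.
\begin{itemize}[leftmargin=*,noitemsep]
\item In Section~\ref{sec:lower}, we state the exact set of attainable profiles (Theorem~\ref{thm:main}) and develop the lower bounds. Blind spots are one obstruction to adaptation. There is a second one, which has no counterpart in bandits: the cost of an informative action may be visible only to other actions, whose own cost is visible only to further ones, and so on. Each length of such a chain gives a different price. The four classes of classical partial monitoring thus split into infinitely many (Corollary~\ref{cor:price}). Corollary~\ref{cor:graphs} settles feedback graphs.
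\item In Section~\ref{sec:estimator}, we build confidence sets from trimmed means and empirical moments. They can miss $\mu$. We prove that they contain a \emph{visible mean}, which differs from $\mu$ by a small vector plus a vector in the cone that the frequently played actions cannot see (Theorem~\ref{thm:visible}).
\item In Section~\ref{sec:algo}, we give an algorithm, \alg{}, that realizes any attainable profile up to a factor $\sqrt{\log T}$ (Theorem~\ref{thm:worst}). We also show that logarithmic regret is possible in a learnable game exactly when it has no blind spot (Theorem~\ref{thm:instance}).
\end{itemize}
Section~\ref{sec:related} reviews earlier work, and Appendix~\ref{app:proofs} contains all proofs. As usual in the classification of partial monitoring games, we do not optimize the dependence of constants on the game.

\section{Related Works}\label{sec:related}

Table~\ref{tab:summary} summarizes the classification and places the known cases in it.

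\begin{table}[h]
\centering\small
\begin{tabular}{lccccl}
\toprule
& \multicolumn{2}{c}{Exponent of $T$} & Price of & $\log T$ & \\
Game & $(\epsilon,u)$ known & $\epsilon$ known & knowing neither & regret & Known cases\\
\midrule
Easy, no blind spot & $\frac1{1+\epsilon}$ & $\frac1{1+\epsilon}$ & $1$ & yes & experts; bandits, $\C=\R^K_{\le0}$\\[3pt]
Easy, blind spot & $\frac1{1+\epsilon}$ & $\frac{1+\epsilon}{1+2\epsilon}$ & $T^{1/6}$ & no & bandits, $\C=\R^K$\\[3pt]
Hard, blind spot & $\frac{1+\epsilon}{1+2\epsilon}$ & $\frac{1+\epsilon}{1+2\epsilon}$ & $T^{1/36}$ & no & ---\\[3pt]
Hard, none, $D<\infty$ & $\frac{1+\epsilon}{1+2\epsilon}$ & $\frac{1+\epsilon}{1+2\epsilon}$ & $T^{\kappa_D}$ & yes & ---\\[3pt]
Hard, none, $D=\infty$ & $\frac{1+\epsilon}{1+2\epsilon}$ & $\frac{1+\epsilon}{1+2\epsilon}$ & $1$ & yes & ---\\
\bottomrule
\end{tabular}
\caption{Non-trivial learnable games, up to subpolynomial factors. $D$ is the depth.}\label{tab:summary}
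\end{table}

Heavy-tailed bandits were introduced by \citet{bubeck2013}. The truncated sign assumption is due to \citet{huang2022} and is also used by \citet{genalti2024} and \citet{chen2025}, while \citet{tamas2024} assume symmetry. Without assumptions, \citet{ashutosh2021} rule out logarithmic regret. \citet{genalti2025} asked for the best assumption-free rates and for the weakest assumption that restores the known-parameter rates. \citet{genalti2026} answered the first question with an explore-then-commit strategy, and the bandit entries in the second row of Table~\ref{tab:summary} follow from their bounds. \citet{do2026} address the second question through a visibility condition on the law of the optimal arm. All of these works concern bandit feedback. \citet{zhao2026} observes, in bilateral trade, that the cost of adaptation arises from exploration and vanishes under full feedback.

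With bounded outcomes, finite partial monitoring games have minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ \citep{bartok2014,lattimore2019}. Analogous classifications hold for feedback graphs \citep{alon2015} and for linear observations with subgaussian noise \citep{kirschner2020}. \citet{gou2023} study graph feedback with heavy tails and known parameters. We know of no earlier classification for unknown tails.

Several of our tools come from this literature. Cells, neighbors and observability are those of \citet{bartok2014}. Playing the least explored plausible action is in the spirit of \citet{bartok2012}. Our lower bounds hide a rare large outcome, as do \citet{bahadur1956}, \citet{hadiji2023} and \citet{genalti2024}. Choosing a trimming threshold on one half of the sample is taken from \citet{genalti2024}. Lemma~\ref{lem:split} is a polyhedral error bound of the type of \citet{hoffman1952}. The new elements are the depth, the recursion that governs the attainable profiles, and the visible mean.

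\section{Minimax Lower Bounds and the Classification}\label{sec:lower}

We begin with known parameters. Two Pareto actions $a,b$ are \emph{neighbors} if $\C_a\cap\C_b$ has dimension $d-1$. In that case, $N(a,b)$ is the set of actions whose reward vector lies on the segment $[r_a,r_b]$. A set $S$ \emph{observes} a vector if that vector is in the row space of $M_S$. The set is \emph{sufficient} if it observes $r_a-r_b$ for all Pareto $a,b$. A game is:
\begin{itemize}[noitemsep]
\item \emph{trivial} if all Pareto actions are duplicates of one another;
\item \emph{easy} if it is not trivial and $N(a,b)$ observes $r_a-r_b$ for all neighbors $a,b$;
\item \emph{hard} if it is neither trivial nor easy, and $[K]$ is sufficient;
\item \emph{hopeless} if $[K]$ is not sufficient.
\end{itemize}
These cases are exclusive by Lemma~\ref{lem:geometry}(b). In a trivial game, any Pareto action has zero regret.

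\begin{theorem}[Minimax regret -- non-adaptive]\label{thm:known}
Let $\phi^\star(\epsilon)$ equal $1-\gamma$ in an easy game, $1/(1+\gamma)$ in a hard game, and $1$ in a hopeless game. For all $\epsilon$, $u$ and $T$,
\[
c_0\,u^{\frac1{1+\epsilon}}T^{\phi^\star(\epsilon)}\ \le\ \inf_{\mathrm{Alg}}\ \sup_{\nu\in\HT(\epsilon,u)}R_T(\nu)\ \le\ C\,u^{\frac1{1+\epsilon}}T^{\phi^\star(\epsilon)}\sqrt{\log T}.
\]
\end{theorem}

Adaptation is thus a question only in easy and hard games.

\subsection{The Attainable Profiles}

Starting from all actions, repeatedly delete those that can be suboptimal on an outcome that no remaining action sees:
\begin{equation}\label{eq:peel}
S_0:=[K],\qquad S_{j+1}:=\{a\in S_j:\ \Delta_a(v)=0\text{ for all }v\in\V(S_j)\}.
\end{equation}
The sequence stabilizes at a set $S_\infty$ after at most $K$ steps, each computable by linear programming. The \emph{rank} $j(a)$ of an action is the first $j$ with $a\notin S_j$, and is $\infty$ if $a\in S_\infty$.

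\begin{definition}[Depth]
The \emph{depth} $D$ of an easy or hard game is $1$ if the game has a blind spot. Otherwise, it is the first $j$ such that $S_j$ is not sufficient, and $\infty$ if there is none.
\end{definition}

With each profile $\phi$ we associate the sequence
\begin{equation}\label{eq:beta}
\beta_0:=0,\qquad \beta_{j+1}:=\inf_{\epsilon\in(0,1]}\big\{\phi(\epsilon)+\gamma(\epsilon)\beta_j\big\},
\end{equation}
which is non-decreasing and stays in $[0,1]$. We set $\beta_\infty:=1$ by convention.

\begin{theorem}[Classification -- $(\epsilon,u)$-adaptive]\label{thm:main}
In an easy or hard game of depth $D$, a profile $\phi$ is attainable if and only if
\begin{equation}\label{eq:condition}
\phi(\epsilon)\ \ge\ \max\big\{\phi^\star(\epsilon),\ 1-\gamma(\epsilon)\beta_D\big\}\qquad\text{for all }\epsilon\in(0,1].
\end{equation}
\end{theorem}

The recursion has a direct reading. An action of rank $1$ may carry a cost of order $u^{1/(1+\epsilon)}$ that nobody sees, so it can be played only $T^{\beta_1}$ times. An action of rank $2$ may carry a cost that only actions of rank $1$ can audit. An audit with $T^{\beta_1}$ samples can miss an expected cost of $u^{1/(1+\epsilon)}T^{-\gamma\beta_1}$, which limits the audited action to $T^{\beta_2}$ plays. Continuing in this way, some reward difference can be measured only $T^{\beta_D}$ times, and this gives the second term in \eqref{eq:condition}. The next lemma shows that these limits hold even on instances that contain no hidden cost.

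\begin{lemma}[Budgets]\label{lem:budget}
Let an algorithm attain $\phi$, and let $N^{(j)}$ count the rounds in which it plays outside $S_j$. For every finite $j$ and every $\eta>0$,
\[
\lim_{T\to\infty}\ \sup_{\nu\text{ finitely supported}}\Prob_\nu\big(N^{(j)}>T^{\beta_j+\eta}\big)=0 .
\]
\end{lemma}

\subsection{The Price of Adaptivity}

The \emph{price} of a game is the least $\kappa\ge0$ for which $\min\{1,\phi^\star+\kappa\}$ is attainable.

\begin{corollary}[Price of adaptivity]\label{cor:price}
In an easy or hard game, adaptation is free if and only if $D=\infty$. Moreover:
\begin{enumerate}[label=(\roman*),noitemsep]
\item An easy game has $D=\infty$ if it has no blind spot, and price $1/6$ otherwise.
\item A hard game of finite depth $D$ has price $\kappa_D$, the least $\kappa\in[0,1/3]$ for which the recursion
\[
\beta_1=\tfrac23+\kappa,\qquad \beta_{j+1}=\min\big\{1,\ 1+\kappa-(1-\sqrt{\beta_j})^2\big\}
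\]
gives $\beta_{D+1}=1$. We have $1/36=\kappa_1>\kappa_2>\dots>0$ and $\kappa_D\le3^{-2^D}$.
\item In a hard game of finite depth $D$, the exponents $\phi^\star(\epsilon)$ are attainable simultaneously for all $\epsilon\in[\epsilon_0,1]$ if and only if
\[
\epsilon_0\ge\epsilon_D:=\frac{1-b_D}{2b_D-1},\qquad\text{where } b_1=\tfrac23\text{ and } b_{j+1}=2\sqrt{b_j}-b_j .
\]
\end{enumerate}
\end{corollary}

Numerically, $\kappa_2\approx2.8\cdot10^{-4}$, $\epsilon_1=1$ and $\epsilon_2\approx0.036$. So a single level of auditing enlarges the range of free adaptation from one point to most of $(0,1]$, yet no finite number of levels covers all of it. Every depth occurs.

\begin{example}[Label-efficient prediction with audits]
Let the outcome be $(x_1,x_2,z_1,\dots,z_D)\in\R_{\ge0}^{D+2}$. Two prediction actions have rewards $-x_1$ and $-x_2$, and both observe the total stake $x_1+x_2$. For $j\in[D]$, action $c_j$ has reward $-x_1-x_2-z_j$. Action $c_D$ buys the label, that is, it observes $x_1$. For $j<D$, action $c_j$ audits $c_{j+1}$ by observing $z_{j+1}$. Only the predictions are Pareto, the game is hard, and there is no blind spot. The steps of \eqref{eq:peel} delete $c_1,\dots,c_D$ one at a time, so the depth is $D$.
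\end{example}

Adaptation is free, for instance, in routing with non-negative link delays and end-to-end feedback. There $M_a$ is a multiple of $r_a^\top$, so the game is easy or trivial, and $\Delta_a(v)\le-\ip{r_a}{v}=0$ on $\V(\{a\})$. It is also free in every learnable game in which $\V(\{a\})=\{0\}$ for all $a$, whatever the signs of the rewards. For feedback graphs, the answer is the following.

\begin{corollary}[Feedback graphs]\label{cor:graphs}
Consider a feedback graph on $K\ge2$ actions in which every reward is observed by some action. Adaptation is free if and only if:
\begin{enumerate}[label=(\roman*),noitemsep]
\item for $\C=\R^K$, every action observes every reward;
\item for $\C=\R^K_{\le0}$, every action observes its own reward;
\item for $\C=\R^K_{\ge0}$, every action observes the rewards of all other actions.
\end{enumerate}
In all remaining cases, the depth is $1$.
\end{corollary}

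\section{Trimmed Means and the Visible Mean}\label{sec:estimator}

Let $\ell:=\lceil18\log(2dKT)\rceil$. Suppose that, for each action $a$, we hold $n_a\ge2\ell$ pairs $(Y_{a,i},Y'_{a,i})$ of independent copies of $M_aX$. Let $\tau_a$ be the $\ell$-th largest of the norms $\|Y'_{a,i}\|$, and set
\[
q_a:=\frac{2\ell}{n_a},\qquad \widehat m_a:=\frac1{n_a}\sum_{i\le n_a}Y_{a,i}\one\{\|Y_{a,i}\|\le\tau_a\}.
\]
For each $\epsilon\in[0,1]$ we estimate the scale from the clipped data of all actions. We then use the order that gives the smallest width:
\[
\widehat\sigma_\epsilon:=\max_{a\in[K]}\Big(\frac1{n_a}\sum_{i\le n_a}\min\{\|Y'_{a,i}\|,\tau_a\}^{1+\epsilon}\Big)^{\frac1{1+\epsilon}},\qquad w_a:=\min_{\epsilon\in[0,1]}\widehat\sigma_\epsilon\,q_a^{\gamma(\epsilon)} .
\]
Note that $\widehat\sigma_\epsilon\ge\widehat\sigma_0$, and that $q_a\le q_b$ implies $w_a\le w_b$. Below, $X\sim\nu$ is a fresh outcome, the thresholds are held fixed inside expectations over $X$, and $m_a:=\E[M_aX\one\{\|M_aX\|\le\tau_a\}]$.

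\begin{lemma}[Concentration]\label{lem:conc}
Let $\nu\in\HT(\epsilon,u)$ and $\sigma:=u^{1/(1+\epsilon)}$. There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold, for all sample sizes in $[2\ell,T]$ and all actions $a,b$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\Prob(\|M_aX\|>\tau_a)\le q_a$.
\item $\widehat\sigma_\epsilon\le2\sigma$, and hence $w_a\le2\sigma q_a^\gamma$.
\item $\E\min\{\|M_aX\|,\tau_a\}\le4\widehat\sigma_0$. Also, $\E[\min\{\|M_aX\|,\tau_a\}\one_F]\le4w_b$ whenever $\Prob(F)\le q_b$.
\item $\|\widehat m_a-m_a\|\le6w_a$.
\end{enumerate}
\end{lemma}

Let $H$ be the constant of Lemma~\ref{lem:split} and $L:=4K(H+1)+6$. Our confidence set is the polyhedron
\[
\Theta:=\{x\in\C:\ \|M_ax-\widehat m_a\|\le Lw_a\text{ for all }a\in[K]\}.
\]
The widths reflect only the tails that have been seen, so $\Theta$ may exclude $\mu$. It is not even clear that $\Theta$ is non-empty, because different actions trim different functions of the outcome at different levels. The next result resolves both difficulties.

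\begin{theorem}[Visible mean]\label{thm:visible}
On $\mathcal E$, there is a point $\widetilde\mu\in\Theta$ with the following property. For every non-empty $A\subseteq[K]$,
\[
\mu=\widetilde\mu+e+v\qquad\text{for some } v\in\V(A)\text{ and some } e\text{ with }\|e\|\lesssim\sigma\max_{b\in A}q_b^\gamma .
\]
\end{theorem}

The theorem holds in every game. The vector $v$ may be large, but without blind spots it cannot increase the gap of a Pareto action whose duplicates all lie in $A$. This takes the place of the one-sided confidence bound of \citet{genalti2024}. The proof relies on the maximum over actions in $\widehat\sigma_\epsilon$: the width of a rarely played action must account for the tails seen by the frequently played ones.

\section{An $(\epsilon,u)$-Adaptive Approach for Partial Monitoring}\label{sec:algo}

\subsection{The \alg{} Algorithm}

Call an action \emph{admissible} if its reward vector is a convex combination of those of Pareto actions. Call it \emph{plausible} if it is admissible and optimal at some point of $\Theta$. The algorithm receives a target profile $\phi$ and computes \eqref{eq:peel} and \eqref{eq:beta}. In each \emph{step} it selects an action, plays it twice, and stores the two observations as a pair. Thus $n_a$ is the number of earlier steps that selected $a$.

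\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} \alg. Until round $T$, apply in each step the first rule that selects an action.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Initialize.} If some action has $n_a<2\ell$, select it.
\item \emph{Explore} (skipped in easy games without blind spots). Let $\widehat R:=\inf_{\epsilon\in(0,1]}\widehat\sigma_\epsilon T^{\phi(\epsilon)}$. Call $a$ \emph{affordable} if
\[
n_a<T^{\beta_{j(a)}}\qquad\text{and}\qquad n_a\,\widehat\sigma_0\le\widehat R .
\]
If some action is affordable, select an affordable action with the smallest $n_a$.
\item \emph{Exploit.} Select a plausible action with the smallest $n_a$ (any action if $\Theta=\emptyset$).
\end{enumerate}
\end{minipage}}
\end{center}

The first condition in rule~2 controls the hidden cost of exploring, and the second controls its visible cost. No action is ever eliminated, because $\widetilde\mu$ moves as new parts of the tail are seen.

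\subsection{Regret Analysis}

We start with Research Question 2. An instance is \emph{tie-free} if $\ip{r_a}{\mu}\ne\ip{r_b}{\mu}$ whenever $r_a\ne r_b$.

\begin{theorem}[Instance-dependent regret]\label{thm:instance}
\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep]
\item In an easy game without blind spots, for all $\epsilon$, $u$ and $\nu\in\HT(\epsilon,u)$, \alg{} satisfies
\[
R_T(\nu)\le\sum_{a:\Delta_a>0}\Big(\frac{Cu}{\Delta_a}\Big)^{1/\epsilon}\log T .
\]
\item In an easy or hard game, some algorithm has $R_T(\nu)=O(\log T)$ on each tie-free instance in $\bigcup_{\epsilon,u}\HT(\epsilon,u)$ if and only if the game has no blind spot.
\end{enumerate}
\end{theorem}

The worst-case bound supplies the positive half of Theorem~\ref{thm:main} and completes the answer to Research Question 1.

\begin{theorem}[Worst-case regret]\label{thm:worst}
In an easy or hard game, let $\phi$ satisfy \eqref{eq:condition}. For all $\epsilon$, $u$ and $\nu\in\HT(\epsilon,u)$, \alg{} satisfies
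\[
R_T(\nu)\le C\,u^{\frac1{1+\epsilon}}\,T^{\phi(\epsilon)}\sqrt{\log T}.
\]
\end{theorem}

The two research questions therefore have different answers. A hard game of finite depth without blind spots admits logarithmic regret, although worst-case adaptation has a polynomial price.

\begin{remark}[Truncated non-positivity]
For bandits with $\C=\R^K$, skip rule~2 and take $\widetilde\mu=(m_a)_{a\in[K]}$, which lies in $\Theta$ on $\mathcal E$. If an optimal arm $a^*$ is truncated non-positive, then $\mu_{a^*}\le m_{a^*}$, and so $\Delta_a\le\Delta_a(\widetilde\mu)+\sigma q_a^\gamma$. This is inequality \eqref{eq:key}, the only point at which the analysis of easy games uses the absence of blind spots. Hence Theorem~\ref{thm:instance}(i), and Theorem~\ref{thm:worst} with $\phi=1-\gamma$, also hold under the assumption of \citet{genalti2024}. Non-positive rewards satisfy that assumption, so it makes adaptation free on exactly the graphs of Corollary~\ref{cor:graphs}(ii).
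\end{remark}

\section{Conclusions}

We determined the regret exponents attainable with unknown $(\epsilon,u)$ in every finite game with linear feedback and a polyhedral outcome cone. Adaptation is free when no Pareto action can be suboptimal invisibly and the game can be learned with actions whose costs they can themselves see. A sign assumption on bandit rewards is one way to meet these conditions. In all other learnable games, the depth fixes the price.

Three questions remain open: ($i$) the optimal dependence on the game, for instance on the parameters of a feedback graph; ($ii$) curved cones and infinite action sets, for which Lemma~\ref{lem:split} is not available; ($iii$) whether the same classification holds when an adversary changes the outcome distribution over time.

\appendix
\section{Proofs and Derivations}\label{app:proofs}

Each $\Delta_a(\cdot)$ is non-negative, positively homogeneous and subadditive, with $\Delta_a(x)\lesssim\|x\|$. The Pareto cells cover $\C$, since their union is closed and dense in it. At an interior point of $\C_a$, only duplicates of $a$ are optimal. We repeatedly use H\"older's inequality in the form
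\begin{equation}\label{eq:holder}
\E[Z\one_F]\le(\E Z^{1+\epsilon})^{\frac1{1+\epsilon}}\,\Prob(F)^{\gamma(\epsilon)}\qquad(Z\ge0).
\end{equation}

\subsection{Geometry}

The first lemma collects standard facts about cells, proved here for cones.

\begin{lemma}\label{lem:geometry}
\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item Let $a,b$ be neighbors and let $x_0$ be in the relative interior of $\C_a\cap\C_b$. Then $x_0$ is interior to $\C$, and $\Delta_c(x_0)>0$ for all $c\notin N(a,b)$.
\item Let $x,y\in\C$ and let the Pareto action $a$ be optimal at $y$. There is a chain $a=a_0,\dots,a_k$ with $k<K$ such that $a_k$ is optimal at $x$, consecutive actions are neighbors, and each $\C_{a_i}\cap\C_{a_{i+1}}$ meets the segment $[x,y]$. In particular, a non-trivial game has neighbors, and a set that observes all differences between neighbors is sufficient.
\item Let $x,y\in\C$ and let the admissible action $a$ be optimal at $y$. Then $\Delta_a(x)\lesssim\|M_S(x-y)\|$ for every sufficient $S$. In an easy game, this also holds when $S$ is the set of admissible actions that are optimal somewhere on $[x,y]$.
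\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $F=\C_a\cap\C_b$ spans the hyperplane $(r_a-r_b)^\perp$, and the interiors of $\C_a$ and $\C_b$ lie on opposite sides of it. By convexity, $x_0$ is interior to $\C$. On $F$, the function $\Delta_c=\ip{r_a-r_c}{\cdot}$ is linear and non-negative. If it vanishes at $x_0$, it vanishes on $F$, so $r_c=r_a+\lambda(r_b-r_a)$ for some $\lambda$. Optimality of $a$ and $b$ in the interiors of their cells forces $\lambda\in[0,1]$.

(b) Take $y'$ near $y$ in the interior of $\C_a$. Let $F$ range over the intersections of two Pareto cells that have dimension at most $d-2$. None of them contains $y'$. Take $x'\in\C$ near $x$ and outside the proper subspaces $\mathrm{span}(F\cup\{y'\})$. Then $[y',x']$ avoids every such $F$.

The Pareto cells cover $[y',x']$ by closed intervals. Start with the interval of $a$. As long as the current interval does not contain $x'$, its far endpoint lies in another interval that extends further. The two cells share a point of the segment, so they belong to neighbors. This gives a chain of distinct actions for $(x',y')$. Let $(x',y')\to(x,y)$ along a sequence on which the chain is constant, and use that cells are closed. For the last claim, take $x$ and $y$ in the interiors of any two Pareto cells.

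(c) If $r_a=\sum_b\lambda_br_b$ is a convex combination of Pareto reward vectors with positive weights, then
\begin{equation}\label{eq:mixture}
\Delta_a(\cdot)=\textstyle\sum_b\lambda_b\Delta_b(\cdot),
\end{equation}
so each such $b$ is optimal at $y$. We may therefore assume that $a$ is Pareto. With the chain of (b),
\[
\Delta_a(x)=\ip{r_{a_k}-r_a}{x}\le\ip{r_{a_k}-r_a}{x-y}=\sum_{i<k}\ip{r_{a_{i+1}}-r_{a_i}}{x-y}.
\]
Each term is $\lesssim\|M_S(x-y)\|$ if $S$ observes $r_{a_{i+1}}-r_{a_i}$, which a sufficient set does. The actions in $N(a_i,a_{i+1})$ are admissible and optimal on $\C_{a_i}\cap\C_{a_{i+1}}$, which proves the claim for easy games.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
There is a constant $H$, depending only on the game, such that for all $S\subseteq[K]$ and $x\in\C$ we can write $x=y+v$ with $y\in\C$, $v\in\V(S)$ and $\|y\|\le H\|M_Sx\|$. Here $M_\emptyset=0$.
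\end{lemma}

\begin{proof}
Write $\C=\{G\lambda:\lambda\ge0\}$ for a matrix $G$, and $x=G\lambda$. Among the vectors $\lambda'$ with $0\le\lambda'\le\lambda$ and $M_SG\lambda'=M_Sx$, pick one with the smallest support $I$. Put $y=G\lambda'\in\C$ and $v=G(\lambda-\lambda')\in\V(S)$. If $I=\emptyset$, we are done. Otherwise, no non-zero $z\ge0$ supported in $I$ satisfies $M_SGz=0$, since subtracting a multiple of $z$ would shrink the support. So $\|M_SGz\|$ has a positive minimum on the simplex over $I$, which gives $\|y\|\le H_{S,I}\|M_Sx\|$. There are finitely many pairs $(S,I)$.
\end{proof}

\subsection{Lower Bounds}

We use two constructions. In both, $B_1,B_2,\dots$ are independent Bernoulli variables with parameter $q$.

\paragraph{Two symmetric instances.}
Let $a,b,x_0$ be as in Lemma~\ref{lem:geometry}(a). Let $v\in\R^d$ satisfy $g:=\ip{r_a-r_b}{v}>0$, scaled so that $x_0\pm v\in\C$. Let $\nu^\pm$ be the law of
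\[
X_t^\pm=x_0+B_t\,q^{-1/(1+\epsilon)}(x_0\pm v).
\]
The $(1+\epsilon)$-th moments are $\lesssim1$, and the means are $\mu^\pm=(1+q^\gamma)x_0\pm q^\gamma v$. For every action $c$,
\[
\Delta_c(\mu^+)+\Delta_c(\mu^-)\ge\ip{r_a-r_c}{\mu^+}+\ip{r_b-r_c}{\mu^-}\ge gq^\gamma+2\Delta_c(x_0).
\]
Call $c$ \emph{revealing} if $M_cv\ne0$. Run the algorithm on both instances with the same $(B_t)$ and the same internal randomness. Let $\zeta$ be the first round in which a revealing action is played and $B_t=1$, or $T$ if there is none. The two runs play the same actions through round $\zeta$, so
\begin{equation}\label{eq:twopoint}
R_T(\nu^+)+R_T(\nu^-)\ge\E\sum_{t\le\zeta}\big(gq^\gamma+2\Delta_{I_t}(x_0)\big).
\end{equation}

\paragraph{A planted outcome.}
Let $\nu$ be finitely supported, $S\subseteq[K]$, and $0\ne v\in\V(S)$. For $h>0$, let $\nu_h$ be the law of $X_t+hB_tv\in\C$, where $X_t\sim\nu$ is independent of $(B_t)$. In the run on $\nu$, let $N_a$ count the plays of $a$ and let $N$ count the plays outside $S$. The coupled run on $\nu_h$ is identical if $B_t=0$ in those $N$ rounds. Given the run on $\nu$, this has probability $(1-q)^N$. Hence
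\begin{equation}\label{eq:plant0}
R_T(\nu_h)\ge\sum_a\Delta_a(\mu+hqv)\,\E_\nu\big[N_a(1-q)^N\big].
\end{equation}
By Minkowski's inequality, the left side is at most $\rho_T(\epsilon)\big(hq^{1/(1+\epsilon)}\|v\|+O(1)\big)$ as $h\to\infty$. Dividing by $h$ and passing to the limit, we obtain, for every $\epsilon$,
\begin{equation}\label{eq:plant}
\rho_T(\epsilon)\ge\frac{q^{\gamma}}{\|v\|}\sum_a\Delta_a(v)\,\E_\nu\big[N_a(1-q)^N\big].
\end{equation}
We will use that $(1-q)^N\ge1/4$ when $q\le1/2$ and $N\le1/q$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:known}]
Since $\C$ is a cone, $\nu^\pm$ can be rescaled by a factor of order $u^{1/(1+\epsilon)}$ to lie in $\HT(\epsilon,u)$. It remains to bound \eqref{eq:twopoint} from below.

In an easy game, take any neighbors and $q=1/(2T)$. Then $\Prob(\zeta=T)\ge1/2$, which gives $\gtrsim T^{1-\gamma}$.

In a hard game, choose neighbors such that $N(a,b)$ does not observe $r_a-r_b$, and choose $v\in\ker M_{N(a,b)}$ with $g>0$. Every revealing action has $\Delta_c(x_0)>0$ by Lemma~\ref{lem:geometry}(a). Let $N'$ count the revealing plays through round $\zeta$. Since $B_t$ is independent of the past and of $I_t$, we have $\Prob(\zeta<T)\le q\,\E N'$. So either $\Prob(\zeta=T)\ge1/2$ or $\E N'\ge1/(2q)$. Thus \eqref{eq:twopoint} is $\gtrsim\min\{Tq^\gamma,1/q\}$, and we take $q=T^{-1/(1+\gamma)}$.

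In a hopeless game, Lemma~\ref{lem:geometry}(b) gives neighbors and $v\in\ker M_{[K]}$ with $g>0$. Then $\zeta=T$, and we take $q=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
We use induction on $j$, starting from $N^{(0)}=0$. Let $j\ge1$, put $q=T^{-\beta_{j-1}-\eta/2}$, and let $F=\{N^{(j-1)}\le1/q\}$. By induction, $\Prob_\nu(F)\to1$ uniformly in $\nu$. By \eqref{eq:beta}, we can fix $\epsilon$ with $\phi(\epsilon)+\gamma\beta_{j-1}\le\beta_j+\eta/4$.

The cones $\V(S_i)$ increase with $i$. So for each $a\notin S_j$ there is $v\in\V(S_{j-1})$ with $\Delta_a(v)>0$. Apply \eqref{eq:plant} with $S=S_{j-1}$ and use $\gamma\le1/2$. For large $T$,
\[
\E_\nu[N_a\one_F]\lesssim\rho_T(\epsilon)\,q^{-\gamma}\le T^{\beta_j+\eta/2+o(1)} .
\]
Sum over $a\notin S_j$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency is Theorem~\ref{thm:worst}. Conversely, let an algorithm attain $\phi$. The lower bound of Theorem~\ref{thm:known} gives $\phi\ge\phi^\star\ge1-\gamma$, which suffices if $\beta_D=1$. So assume $\beta_D<1$, in which case $D$ is finite. Fix $\epsilon$ and $0<\eta<1-\beta_D$.

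\emph{Games with a blind spot.} Here $D=1$. Let $a$ be Pareto and let $v\in\V([a])$ have $\Delta_a(v)>0$. Let $\nu$ be a point mass in the interior of $\C_a$. All actions outside $[a]$ have a positive gap, so their number of plays $N$ satisfies $\E_\nu N\lesssim\rho_T(\epsilon')$ for every $\epsilon'$. Since $\beta_1=\inf\phi$, we get $\Prob_\nu(N\le T^{\beta_1+\eta})\to1$. On this event, $[a]$ is played at least $T/2$ times for large $T$. Now \eqref{eq:plant} with $S=[a]$ and $q=T^{-\beta_1-\eta}$ gives $\rho_T(\epsilon)\gtrsim Tq^\gamma$.

\emph{Games without blind spots.} The set $S_D$ is not sufficient. By Lemma~\ref{lem:geometry}(b), there are neighbors $a,b$ and $v\in\ker M_{S_D}$ with $g>0$. Build $\nu^\pm$ with $q=T^{-\beta_D-2\eta}$. Revealing actions lie outside $S_D$, and each of their plays meets $B_t=1$ with conditional probability $q$. By Lemma~\ref{lem:budget},
\[
\Prob(\zeta<T)\le\Prob_{\nu^+}\big(N^{(D)}>T^{\beta_D+\eta}\big)+qT^{\beta_D+\eta}\to0 .
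\]
So \eqref{eq:twopoint} gives $\rho_T(\epsilon)\gtrsim Tq^\gamma$ for large $T$.

In both cases, letting $\eta\to0$ yields $\phi(\epsilon)\ge1-\gamma\beta_D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Suppose that the game has no blind spot. If $S_j$ contains all admissible actions, then all Pareto gaps vanish on $\V(S_j)$, and so do all admissible gaps by \eqref{eq:mixture}. By induction, $S_\infty$ contains all admissible actions. In an easy game these form a sufficient set by Lemma~\ref{lem:geometry}(b), so $D=\infty$.

If $D=\infty$, then $\phi^\star$ satisfies \eqref{eq:condition}. If $D<\infty$ and $\phi\ge\phi^\star$, then \eqref{eq:condition} is equivalent to $\beta_{D+1}=1$. For $\phi=\min\{1,\phi^\star+\kappa\}$, recursion \eqref{eq:beta} reads
\[
\beta_{j+1}=\min\{1,\kappa+\psi(\beta_j)\},\qquad \psi(\beta):=\inf_{\epsilon\in(0,1]}\{\phi^\star(\epsilon)+\gamma\beta\}.
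\]

(i) In an easy game, $\psi(\beta)=(1+\beta)/2$. So $\beta_2=1$ if and only if $3/4+3\kappa/2\ge1$, that is, $\kappa\ge1/6$.

(ii) In a hard game, $\psi(0)=2/3$. For $\beta\in[4/9,1]$ we have $\psi(\beta)=2\sqrt\beta-\beta$, with minimizer $\gamma=\beta^{-1/2}-1$. This is the stated recursion, and each $\beta_j$ is continuous and non-decreasing in $\kappa$. At $\kappa=0$ all $\beta_j$ are below $1$, so $\kappa_D>0$. At $\kappa=\kappa_D$ we have $\kappa+\psi(\beta_{D+1})>1$. This persists for slightly smaller $\kappa$, so $\kappa_{D+1}<\kappa_D$. Solving $\sqrt\kappa=1-\sqrt{2/3+\kappa}$ gives $\kappa_1=1/36$. Finally, $1-\beta_{j+1}\le(1-\sqrt{\beta_j})^2\le(1-\beta_j)^2$ and $1-\beta_1\le1/3$. Hence $(1-\sqrt{\beta_D})^2\le3^{-2^D}$, and $\kappa=3^{-2^D}$ gives $\beta_{D+1}=1$.

(iii) Let $\phi=\phi^\star$ on $[\epsilon_0,1]$ and $\phi=1$ elsewhere. Condition \eqref{eq:condition} becomes $\beta_D\ge1/(1+\gamma(\epsilon_0))$, and $\epsilon_D$ is defined so that $b_D=1/(1+\gamma(\epsilon_D))$. Since $\phi\ge\phi^\star$, we have $\beta_j\ge b_j$, so $\epsilon_0\ge\epsilon_D$ suffices. Now let $\epsilon_0<\epsilon_D$. For $1\le j<D$ we have $\sqrt{b_j}\le b_{j+1}\le b_D$, so the minimizer $b_j^{-1/2}-1$ lies in $[\gamma(\epsilon_0),1/2]$. By induction from $\beta_1=2/3$, we get $\beta_D=b_D$, and the condition fails.
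\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graphs}]
For each of the three cones, all actions are Pareto, have no other duplicates, and form a sufficient set. Without blind spots, the previous proof gives $S_\infty=[K]$, so $D=\infty$. It remains to identify the blind spots. If $a$ does not observe its own reward, $v=-e_a$ is one whenever $-e_a\in\C$. If $a$ does not observe the reward of some $b\ne a$, then $v=e_b$ is one whenever $e_b\in\C$. Conversely, $\Delta_a(v)>0$ requires $v_a<0$, or $v_b>0$ for some $b\ne a$. If $v\in\V(\{a\})$, that coordinate is not observed by $a$.
\end{proof}

\subsection{Estimator}

Each round uses a fresh outcome. We may therefore draw the feedback of each action in advance, as an i.i.d.\ sequence, without changing the law of the interaction.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $a$ and $n=n_a$, and write $\tau=\tau_a$, $q=q_a$, $Z=\|M_aX\|$. Let $Q(s)=\inf\{z\ge0:\Prob(Z>z)\le s\}$, a non-increasing function. The norms $\|Y'_{a,i}\|$ in decreasing order can be represented as $Z_j=Q(U_j)$, where $U_1\le\dots\le U_n$ are uniform order statistics. By the multiplicative Chernoff bounds, with probability at least $1-2ne^{-\ell/6}$,
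\begin{equation}\label{eq:order}
\frac{j}{2n}\le U_j\le\frac{2j}{n}\qquad\text{for all }\ell\le j\le n .
\end{equation}
Assume \eqref{eq:order}. Since $\tau=Q(U_\ell)$, we get $\Prob(Z>\tau)\le U_\ell\le q$, which is (a).

For $p\in[1,2]$, let $s_p^p=\frac1n\sum_{j=1}^nZ_{j\vee\ell}^p$. Then $s_p$ is the contribution of action $a$ to $\widehat\sigma_{p-1}$. Since $Z_{j\vee\ell}\le Q(j/(2n))$, we have $s_p^p\le2\int_0^1Q^p=2\,\E Z^p$, which gives (b).

For $j\ge0$ and $s\ge2j/n$, we have $\min\{Q(s),\tau\}\le Z_{j\vee\ell}$. Hence
\begin{equation}\label{eq:clipped}
\E\min\{Z,\tau\}^p\le\frac2n\sum_{j=0}^nZ_{j\vee\ell}^p\le4s_p^p\le(4s_p)^p .
\end{equation}
Taking $p=1$ gives the first part of (c). Applying \eqref{eq:holder} and minimizing over $p$ gives the second.

Given $\tau$, each coordinate of $Y_{a,i}\one\{\|Y_{a,i}\|\le\tau\}$ is bounded by $\tau$ and has variance at most $V=\E\min\{Z,\tau\}^2$. By Bernstein's inequality, $\|\widehat m_a-m_a\|\le\sqrt{Vq}+\tau q$ with probability at least $1-2de^{-\ell}$. Since $s_p^p\ge\tau^p\ell/n$, we have $\tau\le2s_pq^{-1/p}$. By \eqref{eq:clipped}, $V\le\tau^{2-p}(4s_p)^p\le16s_p^2q^{1-2/p}$. So $\|\widehat m_a-m_a\|\le6s_pq^{1-1/p}$ for all $p\in[1,2]$ at once, which is (d).

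A union bound over $a$ and $n$ gives a failure probability of at most $KT(2Te^{-\ell/6}+2de^{-\ell})\le1/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:visible}]
Relabel the actions so that $q_1\le\dots\le q_K$, and hence $w_1\le\dots\le w_K$. Let $J$ be the first $j$ with $\|M_jX\|>\tau_j$, and $J=K+1$ if there is none. Put $x_j=\E[X\one\{J=j\}]\in\C$, so that $\mu=\sum_{j\le K+1}x_j$. By Lemma~\ref{lem:conc}(a), $\Prob(J=j)\le q_j$ for $j\le K$.

For $j\le K$, apply Lemma~\ref{lem:split} with $S=\{1,\dots,j-1\}$ to write $x_j=y_j+v_j$. On $\{J=j\}$ we have $\|M_iX\|\le\tau_i$ for all $i<j$. So Lemma~\ref{lem:conc}(c) gives $\|M_ix_j\|\le4w_j$ for those $i$, and therefore $\|y_j\|\le4Hw_j$. Define
\[
\widetilde\mu:=\mu-\sum_{j\le K}v_j=x_{K+1}+\sum_{j\le K}y_j\in\C .
\]
Fix an action $a$. Since $M_av_j=0$ for $j>a$,
\[
M_a\widetilde\mu=\E[M_aX\one\{J>a\}]+\sum_{j\le a}M_ay_j .
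\]
On the other hand,
\[
m_a=\E[M_aX\one\{J>a\}]+\sum_{j<a}\E\big[M_aX\one\{J=j,\ \|M_aX\|\le\tau_a\}\big].
\]
The $j$-th term of the last sum has norm at most $4w_j\le4w_a$ by Lemma~\ref{lem:conc}(c). Thus $\|M_a\widetilde\mu-m_a\|\le4K(H+1)w_a$. With Lemma~\ref{lem:conc}(d), this shows $\widetilde\mu\in\Theta$.

Given $A$, let $k=\max A$, $v=\sum_{k<j\le K}v_j$ and $e=\sum_{j\le k}v_j$. Then $v\in\V(A)$. For $j\le k$, Lemma~\ref{lem:split} and \eqref{eq:holder} give $\|v_j\|\le(1+H)\|x_j\|\le(1+H)\sigma q_k^\gamma$, which bounds $\|e\|$.
\end{proof}

\subsection{Regret Bounds}

Let $\nu\in\HT(\epsilon,u)$. Every gap is $\lesssim\|\mu\|\le\sigma$. The complement of $\mathcal E$ contributes at most $\max_a\Delta_a$ to the regret, and initialization contributes at most $4\ell\sum_a\Delta_a$. From now on we work on $\mathcal E$, after initialization. The Pareto actions that are optimal at $\widetilde\mu$ are plausible, so the set $A$ of plausible actions is non-empty. We first record three inequalities.

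By \eqref{eq:holder} and Lemma~\ref{lem:conc}(a), (b) and (d),
\begin{equation}\label{eq:trueerror}
\|M_b\mu-\widehat m_b\|\le13\,\sigma q_b^\gamma\qquad\text{for all }b.
\end{equation}
Hence $\|M_b(\mu-y)\|\lesssim\sigma q_b^\gamma$ for every $y\in\Theta$. Lemma~\ref{lem:geometry}(c) with $S=[K]$ gives
\begin{equation}\label{eq:direct}
\Delta_a\lesssim\sigma\max_{b\in[K]}q_b^\gamma\qquad\text{for every }a\in A .
\end{equation}

Now let $a$ be the action selected by rule~3, so that $q_a=\max_{b\in A}q_b$. Write $\mu=\widetilde\mu+e+v$ as in Theorem~\ref{thm:visible}. Each Pareto action $b$ in the decomposition \eqref{eq:mixture} of $a$ is plausible, and so are its duplicates. Thus $v\in\V([b])$. \emph{If the game has no blind spot}, it follows that $\Delta_a(v)=0$, and subadditivity gives
\begin{equation}\label{eq:key}
\Delta_a\le\Delta_a(\widetilde\mu)+C\sigma q_a^\gamma .
\end{equation}

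Suppose in addition that the game is easy. Action $a$ is optimal at some $y\in\Theta$, and $[\widetilde\mu,y]\subseteq\Theta$. By Lemma~\ref{lem:geometry}(c), $\Delta_a(\widetilde\mu)\lesssim\|M_A(\widetilde\mu-y)\|\le2Lw_a$. So, \emph{in an easy game without blind spots},
\begin{equation}\label{eq:easy}
\Delta_a\lesssim\sigma q_a^\gamma .
\end{equation}
Finally, since $\gamma\le1/2$, summing $q_a^\gamma$ for the selected action over all steps gives at most
\begin{equation}\label{eq:sum}
K\sum_{n\le T}(2\ell/n)^\gamma\le2K\sqrt{2\ell}\;T^{1-\gamma}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
(i) Choose $C_1\ge1$ larger than the constant in \eqref{eq:easy} and such that all gaps are at most $C_1\sigma$. A suboptimal action $a$ is selected only while $n_a\le2\ell(C_1\sigma/\Delta_a)^{1/\gamma}$, and this covers initialization. Its contribution to the regret, including that from the complement of $\mathcal E$, is
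\[
\lesssim\ell\,\Delta_a(C_1\sigma/\Delta_a)^{\frac{1+\epsilon}{\epsilon}}\le\ell\,(C_1^2u/\Delta_a)^{1/\epsilon}.
\]
Since $\ell\lesssim\log T$ and $1/\epsilon\ge1$, the remaining constant can be moved inside the power.

(ii) Suppose that there is no blind spot. Skip rule~2, and change rule~3 as follows: if the plausible actions are not all duplicates of one another, select an action with the smallest $n_a$ in $[K]$. Let the instance be tie-free, and let $\Delta_{\min}$ be its smallest positive gap. In a modified step, some plausible action is suboptimal, so \eqref{eq:direct} gives $\Delta_{\min}\lesssim\sigma q_a^\gamma$. In any other step, the selected action is optimal at $\widetilde\mu$, so \eqref{eq:key} gives $\Delta_a\lesssim\sigma q_a^\gamma$. Either way, a suboptimal action is selected only while $n_a\le2\ell(C\sigma/\Delta_{\min})^{1/\gamma}$. The regret is therefore $O(\log T)$.

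Conversely, let $a$ be Pareto and let $v\in\V([a])$ have $\Delta_a(v)>0$. Let $\nu$ be a tie-free point mass at an interior point $\mu$ of $\C_a$, and let $N$ count the plays outside $[a]$. If $R_T(\nu)=O(\log T)$, then $\Prob_\nu(N\le\Lambda\log T)\ge1/2$ for some $\Lambda$ and all large $T$. Fix $q>0$ with $(1-q)^\Lambda\ge e^{-1/2}$. For large $h$ we have $\Delta_a(\mu+hqv)>0$, and $\nu_h$ is tie-free for all but finitely many $h$. Fix such an $h$. By \eqref{eq:plant0} with $S=[a]$,
\[
R_T(\nu_h)\ge\tfrac12\,\Delta_a(\mu+hqv)\,(T-\Lambda\log T)\,T^{-1/2},
\]
which is not $O(\log T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Write $\phi=\phi(\epsilon)$. Since $\phi\ge1-\gamma\ge1/2$, initialization and the complement of $\mathcal E$ are within the claimed bound. For an easy game without blind spots, \eqref{eq:easy} and \eqref{eq:sum} finish the proof. In all other games rule~2 is active. By Lemma~\ref{lem:conc}(b), we always have $\widehat R\le2\sigma T^\phi$. We use the convention $\infty-1=\infty$. Then
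\begin{equation}\label{eq:betastep}
\beta_j-\gamma\beta_{j-1}\le\phi\qquad(1\le j\le\infty),
\end{equation}
by \eqref{eq:beta} for finite $j$, and by $\phi\ge1-\gamma$ for $j=\infty$.

\paragraph{Part I: exploration steps.}
Consider the last step in which rule~2 selects a given action $a$. Let $n=n_a$ at that step and $j=j(a)$. All exploration of $a$ costs at most $2(n+1)\Delta_a$, and $n<T^{\beta_j}$. If $j=1$, this cost is $\lesssim\sigma T^{\beta_1}\le\sigma T^\phi$.

Let $j\ge2$ and $S=S_{j-2}$. Since $a\in S_{j-1}$, its gap vanishes on $\V(S)$. Applying Lemma~\ref{lem:split} to $\mu$, and then \eqref{eq:holder} with Lemma~\ref{lem:conc}(a) and (c), we get
\[
\Delta_a\lesssim\|M_S\mu\|\le\max_{b\in S}\E\|M_bX\|\le4\widehat\sigma_0+\sigma\max_{b\in S}q_b^\gamma .
\]
Let $b\in S$, so that $j(b)\ge j-1$. If $n_b<n$, then $b$ is not affordable, although $n_b\widehat\sigma_0\le n\widehat\sigma_0\le\widehat R$. This forces $n_b\ge T^{\beta_{j-1}}$. So $n_b\ge\min\{n,T^{\beta_{j-1}}\}$ in all cases. By \eqref{eq:betastep},
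\[
n\Delta_a\lesssim\widehat R+\sigma\sqrt\ell\,\big(n^{1-\gamma}+T^{\beta_j-\gamma\beta_{j-1}}\big)\lesssim\sigma\sqrt\ell\,T^\phi .
\]

\paragraph{Part II: exploitation steps.}
In such a step no action is affordable. So every $b$ satisfies
\begin{equation}\label{eq:alternative}
n_b\ge T^{\beta_{j(b)}}\qquad\text{or}\qquad n_b\widehat\sigma_0>\widehat R .
\end{equation}

Suppose that the game has a blind spot, so that $D=1$. Since $\widehat R\ge\widehat\sigma_0T^{\beta_1}$, both alternatives give $n_b\ge T^{\beta_1}$. By \eqref{eq:direct} and \eqref{eq:condition}, the selected action has gap $\lesssim\sigma\sqrt\ell\,T^{-\gamma\beta_1}\le\sigma\sqrt\ell\,T^{\phi-1}$. Summing over at most $T$ rounds gives the claim.

It remains to treat a hard game without blind spots. The set $S=S_{D-1}$ is sufficient, and its members have rank at least $D$. The selected action $a$ is optimal at a point of $\Theta$, and $\widetilde\mu\in\Theta$. So Lemma~\ref{lem:geometry}(c) gives $\Delta_a(\widetilde\mu)\lesssim\max_{b\in S}w_b$. We claim that
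\begin{equation}\label{eq:width}
w_b\lesssim\sigma\sqrt\ell\,T^{\phi-1}\qquad\text{for all }b\in S .
\end{equation}
Under the first alternative of \eqref{eq:alternative}, $w_b\le2\sigma q_b^\gamma\lesssim\sigma\sqrt\ell\,T^{-\gamma\beta_D}$, and \eqref{eq:condition} gives \eqref{eq:width}. Under the second, $\widehat\sigma_0>0$ and hence $\widehat R>0$. By the definition of $\widehat R$, there is $\epsilon'\in(0,1]$ with
\[
\widehat\sigma_{\epsilon'}T^{\phi(\epsilon')}\le\min\{n_b\widehat\sigma_0,\ 2\widehat R\}.
\]
Since $\widehat\sigma_{\epsilon'}\ge\widehat\sigma_0$, we get $n_b\ge T^{\phi(\epsilon')}$. Put $\gamma'=\gamma(\epsilon')$. The game is hard, so $(1+\gamma')\phi(\epsilon')\ge1$, and
\[
w_b\le\sqrt{2\ell}\;\widehat\sigma_{\epsilon'}T^{-\gamma'\phi(\epsilon')}\le\sqrt{2\ell}\;\widehat\sigma_{\epsilon'}T^{\phi(\epsilon')-1}\le\frac{2\sqrt{2\ell}\,\widehat R}{T}\lesssim\sigma\sqrt\ell\,T^{\phi-1}.
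\]
This proves \eqref{eq:width}. By \eqref{eq:key} and \eqref{eq:sum}, the exploitation steps cost $\lesssim\sigma\sqrt\ell\,(T^\phi+T^{1-\gamma})\lesssim\sigma\sqrt\ell\,T^\phi$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:known}]
In a hopeless game, any algorithm has regret $\lesssim\sigma T$. In a hard game, take the profile equal to $1/(1+\gamma)$ at the given $\epsilon$ and to $1$ elsewhere. It has $\beta_D\ge\beta_1=1/(1+\gamma)$, so it satisfies \eqref{eq:condition}, and Theorem~\ref{thm:worst} applies. In an easy game, skip rule~2 and replace the radius $Lw_a$ in $\Theta$ by the known quantity $13\sigma q_a^\gamma$. Then $\mu\in\Theta$ by \eqref{eq:trueerror}. Lemma~\ref{lem:geometry}(c) with $x=\mu$ gives \eqref{eq:easy}, and \eqref{eq:sum} concludes the proof.
\end{proof}

\end{document}
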